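# Chain Length and Learning Complexity of Taylor Constraint Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Bessiere, Carbonnel and Katsirelos showed that for binary constraint languages three properties coincide: having a Mal'tsev derivation, having linear chain length, and being learnable with $O(n\log n)$ partial membership queries. They asked whether this holds in higher arities. We prove that it does, in every arity, for *Taylor* languages, in which each relation has a weak near-unanimity polymorphism. Unless P = NP, these include all languages that are tractable in the presence of constants. A Taylor language of arity $r\ge2$ without the three properties requires $\Omega(n^{r/(r-1)})$ Boolean queries.

We then determine the learning complexity of two subclasses up to polylogarithmic factors. If each relation has an edge polymorphism, the complexity is $n^\rho$ for a rational $\rho$ computed by linear programming. The same formula holds for all non-trivial Taylor languages of arity at most three, where $\rho\in\{1,3/2,2,3\}$. We do not settle the equivalence for languages that are not Taylor.

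## 1 Introduction

A constraint acquisition system builds a constraint network by questioning a user who can recognise solutions but cannot write down a model. With *partial membership queries*, the user only has to say whether an assignment to some of the variables violates a constraint (Bessiere et al. 2013). The number of questions needed depends on the constraint language, and the basic theoretical problem is to determine this number for each language.

Bessiere, Carbonnel and Katsirelos (2020), henceforth BCK, placed it between two combinatorial parameters. At least $\mathrm{VC}_\Gamma(n)$ queries are necessary, where $\mathrm{VC}_\Gamma$ is the VC-dimension, or *non-redundancy*, of the language $\Gamma$. At most $O(\mathrm{CL}_\Gamma(n)\log n)$ are sufficient, where $\mathrm{CL}_\Gamma$ is its *chain length*. They proved that a binary language either has a Mal'tsev derivation, which makes both parameters linear, or has quadratic VC-dimension. Their paper ends by asking whether Mal'tsev derivations account for linear chain length and efficient learnability in general.

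The two parameters have since been shown to govern CSP sparsification (Brakensiek and Guruswami 2025), and they have proved hard to evaluate. Every rational number at least $1$ is the exponent of some VC-dimension, and ternary relations already encode the extremal problem for graphs of large girth (Brakensiek et al. 2025). Chain length and VC-dimension can differ asymptotically in arity four (Brakensiek, Guruswami, and Putterman 2026). Beyond binary languages, classifications have concentrated on Boolean relations that are symmetric or have small arity, starting with Chen, Jansen, and Pieterse (2020).

We restrict the algebraic structure instead, and allow any finite domain. Call a language *Taylor* if each of its relations has a weak near-unanimity polymorphism. Deciding whether a partial assignment extends to a solution is polynomial-time when the whole language has such a polymorphism (Bulatov 2017; Zhuk 2020), and NP-complete otherwise (Bulatov, Jeavons, and Krokhin 2005; Maróti and McKenzie 2008). Taylor languages therefore cover the tractable side of the CSP dichotomy with constants. As the polymorphism may depend on the relation, they also include NP-hard languages, such as mixtures of clauses and linear equations.

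Our first result answers the question of BCK for Taylor languages of any arity $r\ge 2$. Such a language either has a finite Mal'tsev embedding or has VC-dimension $\Omega(n^{r/(r-1)})$, and this exponent is optimal (Theorem 6 and Example 2). The two cases are distinguished by one finite configuration, a cube with one corner missing from the relation. We also obtain a gap at the top of the range: the chain length of a Taylor language of arity $r\ge 2$ is $O(n^{r-1})$ or $\Theta(n^r)$. For arbitrary languages there is a smaller gap (Carbonnel 2022), and the girth examples show that ours does not extend to them.

Our second result concerns languages in which each relation has an *edge* polymorphism. This is the class of *few subpowers* (Berman et al. 2010), which contains the Mal'tsev, majority and near-unanimity relations. We attach a linear program to each cube with a missing corner and let $\rho$ be the largest optimum. For non-trivial languages in this class, the VC-dimension is $\Theta(n^\rho)$ and the chain length is $O((n\log n)^\rho)$ (Theorem 10). The algorithm analysed by BCK is thus optimal on the whole class up to a polylogarithmic factor.

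Our third result classifies the non-trivial Taylor languages of arity at most three. Their VC-dimension and chain length have the same order, which is $n$, $n^{3/2}$, $n^2$ or $n^3$ (Theorem 14).

The lower bounds use a known construction. Our cubes are a multi-sorted form of the universal partial operations of Lagerkvist and Wahlström (2022) and of the cube patterns of Brakensiek et al. (2025), who also use Shearer's inequality to obtain matching upper bounds for specific relations. What is new is that, in the classes above, cubes are the *only* obstructions. The proof of Theorem 6 borrows minimal retracts and twin polynomials from tame congruence theory (Hobby and McKenzie 1988). Its two cases resemble the alternative between absorption and affine behaviour in the study of Taylor algebras (Barto and Kozik 2012; Zhuk 2017). The proof of Theorem 10 is close in spirit to the analysis of critical relations by Kearnes and Szendrei (2012).

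## 2 Preliminaries

**Languages and learning.** A language $\Gamma$ is a finite set of relations over a finite domain $D$. It is *non-trivial* if one of its relations is neither empty nor full. We write $[r]=\{1,\dots,r\}$. Constants in asymptotic notation depend on the language.

A learner must output an instance over $\Gamma$ with the same solutions as a hidden instance on $n$ variables. A partial membership query asks whether a partial assignment satisfies all the hidden constraints whose variables it assigns. A Boolean query is any yes/no question. Learners are deterministic, and only their queries are counted.

The chain length $\mathrm{CL}_\Gamma(n)$ is the maximum length of a strictly increasing sequence of solution sets of instances on a common set of at most $n$ variables. The VC-dimension $\mathrm{VC}_\Gamma(n)$ equals the maximum size of an instance on $n$ variables in which no constraint is implied by the others (BCK, Observation 4). Deleting these constraints one at a time shows that $\mathrm{VC}_\Gamma\le\mathrm{CL}_\Gamma$.

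**Polymorphisms.** A polymorphism of a relation is an operation on $D$ that preserves it when applied coordinatewise. We use three kinds of operations.

- A *Mal'tsev* operation satisfies $m(x,x,y)=m(y,x,x)=y$.
- A *weak near-unanimity* (WNU) operation has arity at least two, and satisfies $w(x,\dots,x)=x$ and $w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y)$.
- An *edge* operation satisfies $e(y,y,x,\dots,x)=e(y,x,y,x,\dots,x)=x$, and $e(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ is in position four or later.

A relation with an edge polymorphism also has a WNU polymorphism (Maróti and McKenzie 2008).

A *finite Mal'tsev embedding* of $\Gamma$ (Lagerkvist and Wahlström 2020) consists of relations $\hat R$, $R\in\Gamma$, over a finite superset of $D$, that have a common Mal'tsev polymorphism and whose restrictions to $D$ are the relations $R$. A *Mal'tsev derivation* expresses each relation of $\Gamma$ as a conjunction of relations that each have a Mal'tsev polymorphism. An embedding yields a derivation (BCK, Section 4).

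**Proposition 1** (BCK, Observations 1, 3 and 5, Theorem 7, Proposition 10)**.** *Let $\Gamma$ be a language.*

1. *$\Gamma$ is learnable with $O(\mathrm{CL}_\Gamma(n)\log n)$ partial membership queries, and requires $\Omega(\mathrm{VC}_\Gamma(n))$ Boolean queries.*
2. *$\mathrm{CL}_\Gamma\le\sum_{R\in\Gamma}\mathrm{CL}_{\{R\}}$ and $\mathrm{VC}_\Gamma\le\sum_{R\in\Gamma}\mathrm{VC}_{\{R\}}$.*
3. *If $\Gamma$ has a Mal'tsev derivation, then $\mathrm{CL}_\Gamma(n)=O(n)$.*

**Sorted relations.** In the proofs each position has its own finite domain, so that $R\subseteq D_1\times\dots\times D_r$. We write $R[i]=\{a[i]: a\in R\}$. A *sorted polymorphism* of $R$ is a list $f=(f_1,\dots,f_r)$ of operations $f_i:D_i^k\to D_i$ that preserves $R$ when $f_i$ is applied at position $i$. Sorted polymorphisms are closed under composition. They include the ordinary polymorphisms and the constant maps with value in $R$.

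We call $R$ *sorted Mal'tsev*, or *sorted WNU*, if it has a sorted polymorphism whose components are all of that kind. A unary sorted polymorphism is an *endomorphism*. It is an *automorphism* if all its components are bijective. The inverse of an automorphism is one of its powers, and hence is an automorphism.

**Triangular sequences.** Let $X_1,\dots,X_r$ be disjoint sets of at most $n$ variables each. A constraint is a tuple $c\in X_1\times\dots\times X_r$, and an assignment maps each $X_i$ to $D_i$. A sequence $c_1,\dots,c_m$ is *triangular* for $R$ if each $c_l$ has a *witness*, that is, an assignment $\phi_l$ with $\phi_l(c_l)\notin R$ and $\phi_l(c_k)\in R$ for all $k<l$. It is *independent* if the witnesses satisfy $\phi_l(c_k)\in R$ for all $k\ne l$. Both properties pass to subsequences. Let $T_R(n)$ be the maximum length of a triangular sequence.

**Observation 2.** *$\mathrm{CL}_{\{R\}}(n)\le 1+T_R(n)$, and $\mathrm{VC}_{\{R\}}(n)$ is at most the maximum length of an independent sequence.*

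*Proof.* Let $R_1\subsetneq\dots\subsetneq R_q$ be solution sets. For $j=q-1,\dots,1$, choose an assignment in $R_{j+1}\setminus R_j$ and a constraint that it violates in the instance defining $R_j$. This assignment satisfies the constraints chosen before. Replacing each occurrence of a variable $x$ at position $i$ by a copy $(x,i)$ gives a triangular sequence. The same replacement proves the second claim. □

**Punctured cubes.** Let $F_1,\dots,F_s\subseteq[r]$ with $s\ge1$. A *punctured cube* of $R$ with *directions* $F_1,\dots,F_s$ is a family of tuples $(t_S)_{S\subseteq[s]}$ such that

- the *corner* $t_\emptyset$ is not in $R$, and all other $t_S$ are in $R$;
- $t_S$ and $t_{S\cup\{j\}}$ agree on the positions in $F_j$, for all $S$ and $j$.

Its *weight* is the optimum of the linear program
$$\max\ \sum_{j}y_j\qquad\text{subject to}\qquad y\ge0,\qquad \sum_{j\,:\,i\notin F_j}y_j\le1\quad(i\in[r]).$$
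The weight is finite because no direction can equal $[r]$. The cube is *standard* if its directions are $\{1\},\dots,\{r\}$, in which case $r\ge2$ and the weight is $r/(r-1)$. A binary relation has a standard punctured cube exactly when it is not rectangular in the sense of BCK.

Let $\rho(R)$ be the largest weight of a punctured cube of $R$, or $0$ if there is none, and let $\rho(\Gamma)=\max_{R\in\Gamma}\rho(R)$. A repeated direction can be deleted without changing the weight. Only finitely many cubes therefore matter, so $\rho(\Gamma)$ is rational and computable. If $R$ is neither empty nor full, the single direction $\emptyset$ gives $\rho(R)\ge1$.

**Observation 3.** *Let $R\subseteq D^r$ be neither empty nor full. Then $\mathrm{VC}_{\{R\}}(n)=\Omega(n^{\rho(R)})$.*

*Proof.* Take a cube of maximum weight and an optimal $y$. Put $m_j=\lfloor(n/r)^{y_j}\rfloor$. For each $z\in\prod_j[m_j]$, create a constraint whose $i$th variable is $(i,(z_j)_{j:\,i\notin F_j})$. This uses at most $n$ variables. Given $z^*$, assign to this variable the value $t_S[i]$, where $S=\{j: i\notin F_j,\ z_j\ne z_j^*\}$. The constraint indexed by $z$ receives the tuple $t_{\{j:\,z_j\neq z^*_j\}}$, so it is violated if and only if $z=z^*$. There are $\prod_j m_j=\Omega(n^{\rho(R)})$ constraints. □

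We will also use the following remark. If the directions of a cube do not cover $[r]$, its weight is at most $1$. If they do, then

$(*)$ *the corner satisfies every equation $f(x[i])=f'(x[i'])$ that holds for all $x\in R$.*

Indeed, if $i\in F_a$ and $i'\in F_b$, then $t_{\{a\}}$, $t_{\{a,b\}}$ and $t_{\{b\}}$ all give the same value to the two sides of the equation. The corner agrees with $t_{\{a\}}$ at $i$ and with $t_{\{b\}}$ at $i'$.

## 3 Separation by Mal'tsev relations

We build Mal'tsev embeddings by excluding one tuple at a time. A tuple $t$ is *separated* from $R$ if there are a sorted Mal'tsev relation $M\subseteq E_1\times\dots\times E_r$ over finite domains and maps $f_i:D_i\to E_i$ such that $f(R)\subseteq M$ and $f(t)\notin M$. For instance, a tuple that violates an equation $f_i(x[i])=f_{i'}(x[i'])$ valid on $R$, with $i\neq i'$, is separated.

**Lemma 4.** *A triangular sequence for $R$ in which every tuple $\phi_l(c_l)$ is separated from $R$ has length $O(n)$. If, for each $R\in\Gamma$, every tuple outside $R$ is separated from $R$, then $\Gamma$ has a finite Mal'tsev embedding.*

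*Proof.* Take the product of one separating relation for each separated tuple. This gives a sorted Mal'tsev relation $M_R\subseteq\prod_iE_{R,i}$ and maps $f_{R,i}$ that send $R$ into $M_R$ and every separated tuple outside $M_R$.

Let $E$ be a product of finite sets, each equipped with a Mal'tsev operation, that has all the $E_{R,i}$ among its factors. Define
$$\hat R=\{(u_1,\dots,u_r)\in E^r:\ (u_1[R,1],\dots,u_r[R,r])\in M_R\}.$$
The product Mal'tsev operation is an ordinary polymorphism of $\hat R$. A sequence as in the statement is triangular for $M_R$, and hence for $\hat R$. Its prefixes define a strict chain of solution sets on at most $rn$ variables, so its length is $O(n)$ by Proposition 1.

For the second claim, take $E=D\times\prod_{R,i}E_{R,i}$, with any Mal'tsev operation on the first factor. Identify $d\in D$ with $(d,(f_{R,i}(d))_{R,i})$. The restriction of each $\hat R$ to $D$ is then $R$. □

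For $N\subseteq[r]$, call two tuples of $R$ *$N$-adjacent* if they agree on at least one position of $N$. The connected components of this graph are the *$N$-components* of $R$. For $i\in N$, distinct $N$-components have disjoint projections on position $i$.

**Lemma 5.** *Let $N\neq\emptyset$ and suppose that $t$ is not separated from $R$.*

1. *Some $N$-component $C$ satisfies $t[i]\in C[i]$ for all $i\in N$.*
2. *If moreover $C\subseteq\prod_iC[i]$ is sorted Mal'tsev, then some tuple of $C$ agrees with $t$ on all of $N$.*

*Proof.* We have $t[i]\in R[i]$ for every $i$, since otherwise $t$ is separated by a relation with a single tuple. For $i\in N$, the component of $a\in R$ is a function $f_i$ of $a[i]$. The equations $f_i(x[i])=f_{i'}(x[i'])$ for $i,i'\in N$ hold on $R$, so they hold for $t$. This proves the first claim.

For the second, let $M$ be the set of tuples in $\prod_iC[i]$ that agree on $N$ with a tuple of $C$. This relation is sorted Mal'tsev. Fix $b\in C$, and let $g_i$ fix $C[i]$ pointwise and send the rest of $D_i$ to $b[i]$. Then $g$ fixes $C$ and sends each tuple of $R\setminus C$ to one that agrees with $b$ on $N$. Hence $g(R)\subseteq M$, and so $g(t)\in M$. Finally, $g(t)$ agrees with $t$ on $N$. □

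## 4 A dichotomy for Taylor languages

**Theorem 6.** *Let $\Gamma$ be a Taylor language of arity at most $r$, where $r\ge2$. The following are equivalent.*

1. *No relation of $\Gamma$ has a standard punctured cube.*
2. *$\Gamma$ has a finite Mal'tsev embedding.*
3. *$\Gamma$ has a Mal'tsev derivation.*
4. *$\mathrm{CL}_\Gamma(n)=O(n)$.*
5. *$\mathrm{VC}_\Gamma(n)=O(n)$.*
6. *$\Gamma$ is learnable with $O(n\log n)$ partial membership queries.*

*If they fail, then $\mathrm{VC}_\Gamma(n)=\Omega(n^{r/(r-1)})$ and learning $\Gamma$ requires $\Omega(n^{r/(r-1)})$ Boolean queries.*

The main task is to construct a cube from a tuple that is not separated. We first choose this tuple carefully. For $t\notin R$, let
$$Q(t)=\{f(t): f\text{ is an endomorphism of }R\}.$$
This set contains $R\cup\{t\}$. We call $t$ *minimal* if $t\in Q(u)$ for every $u\in Q(t)\setminus R$. The set $Q(t)\setminus R$ always contains a minimal tuple: take $u$ in it with $Q(u)$ minimal under inclusion. If $t$ is not separated, then no tuple of $Q(t)$ is, because a separating map can be composed with an endomorphism.

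**Proposition 7.** *Let $R$ be sorted WNU, and let $t\notin R$ be minimal and not separated from $R$. Then $R$ has a standard punctured cube with corner $t$.*

*Proof.* **Step 1: passing to a retract.** Among the endomorphisms that fix $t$, choose $e$ with $\sum_i|e_i(D_i)|$ minimum. After replacing $e$ by a power, we have $e\circ e=e$. Let $D_i'=e_i(D_i)$ and $R'=e(R)=R\cap\prod_iD'_i$. Composing the WNU polymorphism with $e$ shows that $R'$ is sorted WNU. The tuple $t$ is not separated from $R'$, as a separating map could be composed with $e$. Every punctured cube of $R'$ is one of $R$.

Let $f$ be an endomorphism of $R'$ with $f(t)\notin R'$. Then $fe$ is an endomorphism of $R$ and $fe(t)\notin R$. By minimality of $t$, some endomorphism $g$ of $R$ satisfies $gfe(t)=t$. By the choice of $e$, each $f_i$ must be injective on $D_i'$, so $f$ is an automorphism. Conversely, an automorphism permutes $R'$ and so cannot send $t$ into $R'$.

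We replace $R$ by $R'$. Call an endomorphism *collapsing* if it is not an automorphism. We have shown that

$$f\text{ is collapsing}\iff f(t)\in R.$$

A composition of endomorphisms with a collapsing factor is collapsing.

**Step 2: soft and rigid positions.** Call position $i$ *soft* if some collapsing endomorphism $h^i$ has the identity as its $i$th component. Call it *rigid* otherwise, and let $N$ be the set of rigid positions. It suffices to find tuples $(u_S)_{S\subseteq N}$ such that
$$u_\emptyset=t,\qquad u_S\in R\ \ (S\ne\emptyset),\qquad u_S[i]=u_{S\cup\{i\}}[i]\ \ (i\in N).\tag{1}$$
Indeed, for a set $A$ of soft positions, let $h^A$ be the composition of the $h^i$, $i\in A$, in increasing order. Put $t_S=h^{S\setminus N}(u_{S\cap N})$. Then $t_\emptyset=t$. If $S\neq\emptyset$, then either $u_{S\cap N}\in R$, or $t_S$ is the image of $t$ under a collapsing endomorphism. In both cases $t_S\in R$. Adding $i$ to $S$ leaves the $i$th entry unchanged, by (1) if $i$ is rigid and by the choice of $h^i$ if it is soft.

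If $N=\emptyset$ we are done. Otherwise, Lemma 5 gives an $N$-component $C$ and tuples $p_i\in C$ with $p_i[i]=t[i]$ for $i\in N$. We need two facts about $C$.

*(A) Let $g$ be a sorted polymorphism with $g(t,\dots,t)=t$. If $x_1,\dots,x_k\in C\cup\{t\}$ and $g(x_1,\dots,x_k)\in R$, then $g(x_1,\dots,x_k)\in C$.*

Fix $i\in N$. Replacing one argument by an $N$-adjacent tuple changes the value of $g$ to an $N$-adjacent tuple, so $g(C^k)$ is a connected subset of $R$. It contains $g(p_i,\dots,p_i)$, whose $i$th entry is $t[i]$. Hence $g(C^k)\subseteq C$. In general, replacing each argument $t$ by $p_i$ preserves the $i$th entry of the value, which proves (A).

*(B) Let $g$ be a binary sorted polymorphism. Then $g(\cdot,a)$ is an automorphism for all $a\in C$ or for none. The same holds for $g(a,\cdot)$.*

Suppose that $a,a'\in C$ agree at $i\in N$ and that $f=g(\cdot,a)$ is an automorphism. The $i$th component of $f^{-1}\circ g(\cdot,a')$ is the identity. As $i$ is rigid, this endomorphism is an automorphism, and so is $g(\cdot,a')$. Connectivity of $C$ gives (B).

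**Step 3: using the WNU polymorphism.** Let $w$ be this polymorphism, let $k$ be its arity, and fix $b\in C$. For $A\subseteq[k]$, let $w_A(x)$ be the value of $w$ with $x$ at the arguments in $A$ and $b$ at the others. The endomorphism $w_{[k]}$ is the identity and $w_\emptyset$ is collapsing. The WNU identities give $w_{\{1\}}=\dots=w_{\{k\}}$.

*Case 1: $w_{\{1\}}$ is collapsing.* Take an inclusion-minimal $A$ such that $w_A$ is an automorphism. Then $|A|\ge2$. Pick $j\in A$. Define $g(x,y)$ by evaluating $w$ with $x$ at argument $j$, $y$ at the arguments in $A\setminus\{j\}$ and $b$ elsewhere, and then applying $w_A^{-1}$.

We have $g(t,t)=t$, and both $g(\cdot,b)$ and $g(b,\cdot)$ are collapsing. By (B), $g(t,a)$ and $g(a,t)$ lie in $R$ for all $a\in C$. By (A), $g$ therefore maps every pair in $(C\cup\{t\})^2$ other than $(t,t)$ into $C$. Write $N=\{i_1,\dots,i_q\}$ and put
$$u_S=g(x_1,g(x_2,\dots,g(x_{q-1},x_q)\dots)),\qquad x_l=\begin{cases}p_{i_l}&\text{if }i_l\in S,\\ t&\text{otherwise,}\end{cases}$$
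with $u_S=x_1$ if $q=1$. These tuples satisfy (1).

*Case 2: $w_{\{1\}}$ is an automorphism.* Put $x\cdot y=w(x,y,b,\dots,b)$. By (A) applied to $w$, this product preserves $C$. By (B), left and right multiplication by any $a\in C$ are automorphisms. Hence the $i$th component of the product makes $C[i]$ a quasigroup, for every $i\in[r]$.

Let $K$ be a common multiple of the orders of all permutations of the sets $C[i]$. The left division $x\backslash y$ is obtained from $y$ by multiplying $K-1$ times on the left by $x$. The right division $x/y$ is obtained symmetrically. Both therefore preserve $C$, and so does
$$m(x,y,z)=\big(x/(y\backslash y)\big)\cdot(y\backslash z).$$
This is a Mal'tsev operation in any quasigroup, so $C\subseteq\prod_iC[i]$ is sorted Mal'tsev. By Lemma 5, some $p\in C$ agrees with $t$ on $N$. Taking $u_S=p$ for all $S\neq\emptyset$ satisfies (1). □

**Corollary 8.** *If $R$ is sorted WNU and has no standard punctured cube, then every tuple outside $R$ is separated from $R$, and $T_R(n)=O(n)$.*

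*Proof.* If $t\notin R$ is not separated, apply Proposition 7 to a minimal tuple of $Q(t)\setminus R$. The bound follows from Lemma 4. □

*Proof (of Theorem 6).* Corollary 8 and Lemma 4 show that 1 implies 2, and 2 implies 3. By Proposition 1, 3 implies 4, and 4 implies 5 and 6. If 1 fails for a relation of arity $r'\le r$, then $\rho(\Gamma)\ge r'/(r'-1)\ge r/(r-1)$. Observation 3 and Proposition 1 give the stated lower bounds, so 5 and 6 fail. □

Grouping variables turns this dichotomy into one at the other end of the range.

**Corollary 9.** *Let $R\subseteq D^r$, $r\ge2$, have a WNU polymorphism. Either $T_R(n)=O(n^{r-1})$, or $\rho(R)=r$ and both $\mathrm{VC}_{\{R\}}(n)$ and $\mathrm{CL}_{\{R\}}(n)$ are $\Theta(n^r)$.*

*Proof.* Encode a tuple $a$ by $a^\circ=(a_{-1},\dots,a_{-r})$, where $a_{-i}$ is $a$ without its $i$th entry. The encoding is injective and $R^\circ=\{a^\circ:a\in R\}$ is sorted WNU. Encoding constraints in the same way gives $T_R(n)\le T_{R^\circ}(n^{r-1})$. If $R^\circ$ has no standard punctured cube, Corollary 8 gives the first alternative.

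Otherwise, by $(*)$, the entries of the corner agree wherever they overlap, so the corner also encodes a tuple. Decoding gives a punctured cube of $R$ with directions $[r]\setminus\{i\}$, $i\in[r]$. Its weight is $r$. Observation 3 and the trivial bound $T_R(n)\le n^r$ complete the proof. □

**Example 1.** Without the Taylor hypothesis, condition 1 does not imply condition 3. The relation in Example 3 of BCK has no Mal'tsev derivation. Its VC-dimension is $O(n^{4/3})$ (Brakensiek et al. 2026), so by Observation 3 it has no standard punctured cube.

## 5 Languages with few subpowers

For relations with an edge polymorphism, punctured cubes determine the exponent over the whole range.

**Theorem 10.** *Let $\Gamma$ be a non-trivial language in which each relation has an edge polymorphism, and let $\rho=\rho(\Gamma)$. Then*
$$\mathrm{VC}_\Gamma(n)=\Theta(n^\rho)\qquad\text{and}\qquad\mathrm{CL}_\Gamma(n)=O((n\log n)^\rho).$$
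*Hence $\Gamma$ is learnable with $O(n^\rho\log^{\rho+1}n)$ partial membership queries and requires $\Omega(n^\rho)$ Boolean queries.*

An algebra with an edge operation generates a congruence modular variety (Berman et al. 2010). We use the following facts about such varieties (Freese and McKenzie 1987, Chapters 2, 4 and 5; the third is Theorem 5.5 with Proposition 5.7). We write $0$ and $1$ for the least and greatest congruences.

- **Commutator.** The commutator $[\alpha,\beta]$ of two congruences is symmetric, lies below $\alpha\wedge\beta$, and distributes over joins. It commutes with taking images under surjective homomorphisms, where the image of a congruence means the congruence it generates.
- **Shifting Lemma.** Suppose $\alpha\wedge\beta\le\gamma$. If $(a,b),(c,d)\in\beta$, $(a,c),(b,d)\in\alpha$ and $(a,b)\in\gamma$, then $(c,d)\in\gamma$.
- **Difference term.** There is a term $d$ satisfying $d(x,x,y)=y$ with the following property. If $\alpha\le\gamma$ and $[\alpha,\gamma]=0$, then $d(x,y,y)=x$ for $(x,y)\in\alpha$, and $d$ is a homomorphism on the algebra of triples $(x,y,z)$ with $x\mathrel\alpha y\mathrel\gamma z$.

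A congruence *saturates* a set if the set is a union of its blocks. A join of congruences that saturate a set also saturates it. We start by extending the Shifting Lemma to cubes.

**Lemma 11.** *Let $\theta_1,\dots,\theta_s,\sigma$ be congruences of an algebra in a congruence modular variety, with $s\geq 1$ and $\bigwedge_j\theta_j\le\sigma$. Let $(a_S)_{S\subseteq[s]}$ satisfy $(a_S,a_{S\cup\{j\}})\in\theta_j$ for all $S$ and $j$. If all $a_S$ with $S\ne\emptyset$ lie in one $\sigma$-block, then $a_\emptyset$ lies in it too.*

*Proof.* We use induction on $s$, the case $s=1$ being immediate. View $\theta_s$ as an algebra of pairs. For a congruence $\beta$, let $\beta'$ relate two pairs when they are $\beta$-related in both entries. Put $\delta=\bigwedge_{j<s}\theta_j$.

The set $\Sigma=\theta_s\cap\sigma$ is saturated by $\sigma'$, by transitivity, and by $\delta'$, by the Shifting Lemma. For $S\subseteq[s-1]$, let $b_S=(a_S,a_{S\cup\{s\}})$. The pairs $b_S$ with $S\ne\emptyset$ lie in $\Sigma$ and in one $\sigma'$-block. Apply the induction hypothesis to $\theta'_1,\dots,\theta'_{s-1}$ and $\sigma'\vee\delta'$. It gives $b_\emptyset\in\Sigma$, so $(a_\emptyset,a_{\{s\}})\in\sigma$. □

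For the next two lemmas, fix a relation $R$ with an edge polymorphism and a minimal tuple $t$ that is not separated from $R$. The set $Q=Q(t)$ is closed under all sorted polymorphisms of $R$, and we regard it as an algebra with these operations. It generates a congruence modular variety. By minimality of $t$, the only subalgebra of $Q$ that strictly contains $R$ is $Q$ itself.

Let $\theta_i$ be the congruence of $Q$ defined by agreement at position $i$, so that $\bigwedge_i\theta_i=0$. Let $\sigma$ be the largest congruence of $Q$ that saturates $R$. Since $R$ is non-empty by Lemma 5 and $t\notin R$, we have $\sigma\ne1$.

**Lemma 12.** *The quotient $Q/\sigma$ has no congruence $\alpha\ne0$ with $[\alpha,\alpha]=0$.*

*Proof.* Suppose otherwise, and take $\alpha$ to be a minimal non-zero congruence with $[\alpha,\alpha]=0$. It is an atom of the congruence lattice. Let $P=R/\sigma$. No non-zero congruence of $Q/\sigma$ saturates $P$. The union of the $\alpha$-blocks that meet $P$ is thus a subalgebra strictly containing $P$, so every $\alpha$-block meets $P$. Let $\gamma\ge\alpha$ be the largest congruence with $[\alpha,\gamma]=0$.

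We claim that distinct elements of $P$ are not $\gamma$-related. Consider
$$B=\{(x,d(x,p,q)):\ p,q\in P,\ x\mathrel\alpha p\mathrel\gamma q\}.$$
The homomorphism property of $d$ makes $B$ a subalgebra of $(Q/\sigma)^2$. Taking $p=q$ shows that $B$ is reflexive. Let $y=d(x,p,q)$ as above. If $x\in P$, then $y\in P$. Conversely, apply the homomorphism property to the term $d$ and the triples $(x,p,q)$, $(p,p,q)$, $(p,p,p)$. This gives
$$d(y,q,p)=d\big(d(x,p,p),\,d(p,p,p),\,d(q,q,p)\big)=x,$$
so $y\in P$ implies $x\in P$. The equivalence relation generated by $B$ is therefore a congruence that saturates $P$, and $B$ is the equality relation. Taking $x=p$ gives $q=p$, as claimed.

Every element is $\alpha$-related to an element of $P$, so the claim implies $\gamma=\alpha$. It follows that every non-zero congruence $\delta$ contains $\alpha$. Otherwise $[\alpha,\delta]\le\alpha\wedge\delta=0$, which gives $\delta\le\gamma=\alpha$ and hence $\delta=0$.

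Now take an inclusion-minimal $N\subseteq[r]$ with $\bigwedge_{i\in N}\theta_i\le\sigma$. It is non-empty. For $i\in N$, let $\delta_i=\bigwedge_{j\in N\setminus\{i\}}\theta_j$. The image of $\delta_i$ in $Q/\sigma$ is non-zero, so it contains $\alpha$. Since $[\theta_i,\delta_i]\le\sigma$, the image of $\theta_i$ lies below $\gamma=\alpha$.

By Proposition 7, $R$ has a standard punctured cube $(t_S)$ with corner $t$. The images of the tuples $t_S$, $S\subseteq N$, lie in one $\alpha$-block. Those with $S\ne\emptyset$ lie in $P$, so by the claim they are equal. Lemma 11 now shows that $t$ is $\sigma$-related to a tuple of $R$, a contradiction. □

Write $\sigma=\eta_1\wedge\dots\wedge\eta_s$ as an irredundant meet of meet-irreducible congruences $\eta_j\ne1$. Let
$$V_j=\{i:\theta_i\le\eta_j\},\qquad F_j=[r]\setminus V_j.$$
Thus $V_j$ is the set of positions whose entry determines the $\eta_j$-block of a tuple of $Q$.

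**Lemma 13.** *Each $V_j$ is non-empty, and $R$ has a punctured cube with directions $F_1,\dots,F_s$.*

*Proof.* Call a congruence $\eta\neq1$ *prime* if $[\alpha,\beta]\le\eta$ implies $\alpha\le\eta$ or $\beta\le\eta$. A finite meet lies below a prime congruence only if one of its members does. Preimages of prime congruences under surjective homomorphisms are prime.

We first show that $\eta_j$ is prime. Let $\eta_j^*$ be its unique cover, let $\nu=\bigwedge_{l\ne j}\eta_l$, and let $\mu=\eta_j^*\wedge\nu$. By modularity and irredundancy,
$$\mu\vee\eta_j=\eta_j^*\wedge(\nu\vee\eta_j)=\eta_j^*,$$
so $\mu>\sigma$. If $[\eta_j^*,\eta_j^*]\le\eta_j$, then $[\mu,\mu]\le\eta_j\wedge\nu=\sigma$, contrary to Lemma 12. Hence $[\eta_j^*,\eta_j^*]\not\le\eta_j$. For $\alpha,\beta\not\le\eta_j$ we have
$$[\eta_j^*,\eta_j^*]\le[\alpha\vee\eta_j,\beta\vee\eta_j]\le[\alpha,\beta]\vee\eta_j,$$
so $\eta_j$ is prime. As $\bigwedge_i\theta_i=0$, the set $V_j$ is non-empty.

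Next, for each $i\in F_j$, there are two tuples *of $R$* that agree at $i$ and are not $\eta_j$-related. Suppose not, and take $i'\in V_j$. The $\eta_j$-block of a tuple $x$ is then a function $f_i(x[i])$ on $R$, and it is a function $f_{i'}(x[i'])$ on all of $Q$. The equation $f_i(x[i])=f_{i'}(x[i'])$ holds on $R$. It holds on $Q$ because no tuple of $Q$ is separated. This gives $\theta_i\le\eta_j$, contrary to $i\in F_j$.

We now add the directions one at a time. Let $A_j$ be the algebra of families $(t_S)_{S\subseteq[j]}$ of tuples of $Q$ that satisfy the agreement conditions for $F_1,\dots,F_j$ and have $t_S\in R$ for $S\ne\emptyset$. We prove by induction that the homomorphism $\kappa_j:A_j\to Q$ returning $t_\emptyset$ is surjective. This is clear for $j=0$, and the case $j=s$ proves the lemma.

Suppose that $\kappa=\kappa_{j-1}$ is surjective. Let $\Theta_i$ relate two families of $A_{j-1}$ when their corresponding tuples all agree at position $i$. Constant families with values in $R$ show that $\Theta_i\not\le\kappa^{-1}(\eta_j)$ for each $i\in F_j$. By primeness, $\Delta=\bigwedge_{i\in F_j}\Theta_i$ is not below $\kappa^{-1}(\eta_j)$, and hence not below $\kappa^{-1}(\sigma)$.

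If $\Delta$ saturated $\kappa^{-1}(R)$, then so would $\Delta\vee\ker\kappa$. Its image would saturate $R$, giving $\Delta\le\kappa^{-1}(\sigma)$. There are therefore $\Delta$-related families $(a_S)$ and $(b_S)$ with $a_\emptyset\notin R$ and $b_\emptyset\in R$. Setting $t_S=a_S$ and $t_{S\cup\{j\}}=b_S$ gives an element of $A_j$ whose corner is outside $R$. The image of $\kappa_j$ is a subalgebra that contains $R$ and this corner, so it is $Q$. □

The last ingredient is the weighted form of Shearer's inequality (see Atserias, Grohe, and Marx 2013). Let $A$ be a finite set of $s$-tuples, and let $J_1,\dots,J_r\subseteq[s]$ have weights $x_i\ge0$ with $\sum_{i:\,j\in J_i}x_i\ge1$ for every $j$. If the projection of $A$ on each $J_i$ has at most $L$ elements, then $|A|\le L^{\sum_ix_i}$.

*Proof (of Theorem 10).* The lower bound is Observation 3. For the upper bounds, by Proposition 1 and Observation 2, it suffices to bound triangular and independent sequences for one relation $R\in\Gamma$.

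Split such a sequence into a bounded number of subsequences according to the tuple $\phi_l(c_l)$. By composing the witnesses of a subsequence with an endomorphism, we may assume that $\phi_l(c_l)=t$ for all $l$, with $t$ minimal. If $t$ is separated, the length is $O(n)$ by Lemma 4, and $\rho\geq1$.

Otherwise we use the notation above. Put $J_i=\{j:i\in V_j\}$. The cube of Lemma 13 has weight at most $\rho$. By linear programming duality, the sets $J_i$ have weights as in Shearer's inequality with $\sum_ix_i\le\rho$.

For each $j$, a set of constraints defines a graph $G_j$ on $\bigcup_{i\in V_j}X_i$, in which the variables of each constraint at the positions in $V_j$ form a clique. Each constraint thus lies in one component of $G_j$. If $\phi$ sends all these constraints into $Q$, and $c,c'$ lie in the same component of $G_j$, then $\phi(c)$ and $\phi(c')$ are $\eta_j$-related. If this holds for every $j$, then they are $\sigma$-related, so

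$$\phi(c)\in R\iff\phi(c')\in R.\tag{2}$$

For an independent sequence, build the graphs from all the constraints. Let the *signature* of a constraint be the list of its $s$ components. By (2), the signatures are distinct. The restriction of a signature to $J_i$ is determined by the $i$th variable of the constraint, so it takes at most $n$ values. Shearer's inequality bounds the length by $n^\rho$.

For a triangular sequence, insert the edges in the order of the constraints. Name each component after one of its vertices, and keep the name of the larger component whenever two merge. The component of a given variable is renamed at most $\log_2(rn)$ times in each graph. Let the signature of $c_l$ be the list of the names of its components just after its insertion.

If $c_k$ and $c_l$, $k<l$, had the same signature, they would lie in the same components of the graphs built from $c_1,\dots,c_l$. This contradicts (2) for $\phi_l$, so the signatures are distinct. Their restrictions to $J_i$ take at most $n(1+s\log_2(rn))$ values, and the length is $O((n\log n)^\rho)$. The query bounds follow from Proposition 1. □

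**Example 2.** Let $r\ge2$ and $R_r=\{a^\circ: a\in\{0,1\}^r,\ a\ne0\}$, with the encoding of Corollary 9. Relations of this kind appear in (Brakensiek et al. 2025). The $(r+1)$-ary operation that returns $1$ when at least two arguments are $1$, applied bitwise, preserves $R_r$. With a dummy first argument it is an edge operation.

The tuples $a^\circ$, $a\in\{0,1\}^r$, form a standard punctured cube. By $(*)$, every cube of weight greater than $1$ has corner $0^\circ$. A tuple of $R_r$ agrees with $0^\circ$ in at most one position, so each direction has size at most one. Summing the $r$ constraints of the linear program bounds the weight by $r/(r-1)$. Thus $\mathrm{VC}_{\{R_r\}}(n)=\Theta(n^{r/(r-1)})$, and the exponent in Theorem 6 is optimal.

## 6 Ternary Taylor languages

In arity three, the formula of Theorem 10 holds for all Taylor languages, and the logarithmic factor in the chain length disappears.

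**Theorem 14.** *Let $\Gamma$ be a non-trivial Taylor language of arity at most three. Then $\rho=\rho(\Gamma)$ belongs to $\{1,3/2,2,3\}$, and both $\mathrm{VC}_\Gamma(n)$ and $\mathrm{CL}_\Gamma(n)$ are $\Theta(n^\rho)$. Hence $\Gamma$ is learnable with $O(n^\rho\log n)$ partial membership queries and requires $\Omega(n^\rho)$ Boolean queries.*

The four values are attained by equality, the relation $R_3$ of Example 2, a binary clause and a ternary clause.

Call a ternary relation *rectangular* if, at each position, two values that have a common completion to a tuple of the relation have the same completions. A relation that is not rectangular has a punctured cube with directions $\{i\}$ and $[3]\setminus\{i\}$ for some $i$. Such a cube has weight $2$.

**Proposition 15.** *If a rectangular ternary relation $R$ has a WNU polymorphism, then $T_R(n)=O(n^{3/2})$.*

The proof uses three facts about finite algebras (Hobby and McKenzie 1988, Proposition 3.4, Chapter 7 and Theorem 9.6).

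- If $\alpha\wedge\beta=\alpha\wedge\beta'=0$, then $\beta\vee\beta'$ centralises $\alpha$, so $\alpha\wedge(\beta\vee\beta')$ is abelian.
- A join of abelian congruences is solvable.
- An algebra with a WNU operation has a ternary term that satisfies the Mal'tsev identities on every block of every solvable congruence.

*Proof.* Throughout, $\{i,j,k\}=[3]$. Consider a triangular sequence. At most $3n$ of its constraints contain a variable that has not appeared before. After discarding them, we may assume that the witnesses map $X_i$ into $R[i]$, and we take $D_i=R[i]$.

At each position, identify the values that have the same completions. This respects the WNU operation $w$: if $d_l$ and $d'_l$ have a common completion for each $l$, then so do $w(d_1,d_2,\dots)$ and $w(d'_1,d'_2,\dots)$. The relation $R$ is the preimage of its quotient. We may therefore assume that $R$ is sorted WNU and that any two entries of a tuple of $R$ determine the third.

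**An auxiliary relation.** View $R$ as an algebra with the operation $w$. Let $\theta_i$ be agreement at position $i$, and put $\lambda_i=\theta_j\vee\theta_k$. The $\theta_i$ have pairwise meet $0$, so each $\alpha_i=\theta_i\wedge\lambda_i$ is abelian and $\alpha=\alpha_1\vee\alpha_2\vee\alpha_3$ is solvable. Over the domains $D_i\times R/\lambda_i$, define
$$R^*=\{\big((a[1],a/\lambda_1),(a[2],a/\lambda_2),(a[3],a/\lambda_3)\big):a\in R\}.$$
Two tuples of $R^*$ agree at position $i$ exactly when they come from $\alpha_i$-related tuples. The $[3]$-components of $R^*$ thus correspond to the blocks of $\alpha$. These blocks are subalgebras because $w$ is idempotent. A term is Mal'tsev on each block, and hence on its quotients by the $\alpha_i$. Each component is therefore sorted Mal'tsev. By Lemma 5, every tuple outside $R^*$ is separated, and Lemma 4 gives $T_{R^*}(n)=O(n)$.

**Light constraints.** Let $G_i^l$ be the bipartite graph on $X_j\cup X_k$ whose edges are the projections of $c_1,\dots,c_l$. Call $c_l$ *light* if, for some $i$, its component in $G_i^l$ has at most $\sqrt n$ vertices.

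Fix $i$. The successive components of a vertex are nested, so the constraints that are light for $i$ project to at most $n^{3/2}$ distinct edges. Whenever a constraint $c_l$ repeats the edge of an earlier constraint, choose one such constraint and link their variables in $X_i$. The witness $\phi_l$ gives these two variables different values. All later witnesses give them equal values, since two entries determine the third. The links thus form a forest, so there are fewer than $n$ repetitions. In total, at most $3(n^{3/2}+n)$ constraints are light.

**The remaining constraints.** As $l$ increases, whenever $G_i^l$ has a component with more than $\sqrt n$ vertices and no marked vertex, mark one of its vertices. These components, taken at the times of marking, are disjoint. The set $Z_i$ of marked vertices therefore has size at most $2\sqrt n$.

For each $c_l=(x_1,x_2,x_3)$ that is not light and each $i$, choose $z_i\in Z_i$ in the component of $c_l$ in $G_i^l$. Put
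$$c_l^*=((x_1,z_1),(x_2,z_2),(x_3,z_3)).$$
For an assignment $\phi$ and $z\in Z_i$, the tuples of $R$ with the entry $\phi(z)$ at the position of $z$ lie in one $\lambda_i$-block. For $(x,z)\in X_i\times Z_i$, let $\phi^*(x,z)$ be the pair formed by $\phi(x)$ and this block.

If $\phi$ satisfies $c_1,\dots,c_l$, then following a path from $c_l$ to $z_i$ shows that the block assigned to $z_i$ is $\phi(c_l)/\lambda_i$. Hence $\phi^*(c_l^*)\in R^*$. If $\phi$ violates $c_l$, then $\phi^*(c_l^*)\notin R^*$. The constraints $c_l^*$ thus form a triangular sequence for $R^*$, with at most $2n^{3/2}$ variables at each position. Their number is $O(n^{3/2})$. □

*Proof (of Theorem 14).* By Proposition 1, it suffices to treat one relation $R$ that is neither empty nor full. We exhibit a cube of weight $\omega\in\{1,3/2,2,3\}$ together with the bound $T_R(n)=O(n^\omega)$. Observations 2 and 3 then give $\rho(R)=\omega$ and the claimed orders of growth.

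If $R$ has no standard punctured cube, take $\omega=1$ and apply Corollary 8. Suppose that it has one. If $R$ is binary, take $\omega=2$. If $R$ is ternary and rectangular, take $\omega=3/2$ and apply Proposition 15. Otherwise $R$ has a cube of weight $2$, and Corollary 9 gives $\omega=2$ or $\omega=3$. □

**Example 3.** The formula $\mathrm{VC}=\Theta(n^\rho)$ fails for Taylor relations of arity seven. Index the positions by the seven planes $L$ of $\mathbb F_2^3$, each identified with $\mathbb F_2^2$. Let $R$ consist of the tuples $(U\cap L)_L$, where $U$ is a proper subspace of $\mathbb F_2^3$. Intersection is a WNU polymorphism of $R$.

By $(*)$, the corner of a cube of weight greater than $1$ describes a subspace, which must be $\mathbb F_2^3$. A proper subspace contains at most one plane, so each direction has size at most one and $\rho(R)\le7/6$.

Now create a constraint with scope $((L,A|_L))_L$ for each linear map $A:\mathbb F_2^3\to\mathbb F_2^q$. The assignment $(L,A|_L)\mapsto\ker(A-A^*)\cap L$ violates only the constraint of $A^*$. There are $8^q$ constraints and $7\cdot4^q$ variables, so $\mathrm{VC}_{\{R\}}(n)=\Omega(n^{3/2})$.

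## 7 Conclusion

For Taylor languages of any arity, Mal'tsev derivations characterise both linear chain length and learnability with $O(n\log n)$ queries, and every other language needs polynomially more queries. For languages with few subpowers, and for ternary Taylor languages, punctured cubes determine the learning complexity up to polylogarithmic factors.

Our proofs leave two questions open. Does linear chain length imply a Mal'tsev derivation for relations of arbitrary arity that have no WNU polymorphism? By Example 1, a proof would need obstructions other than cubes. And what determines the exponent of a general Taylor language? Example 3 shows that the linear program is insufficient already for relations preserved by a semilattice operation.

## References

Atserias, A.; Grohe, M.; and Marx, D. 2013. Size bounds and query plans for relational joins. *SIAM Journal on Computing* 42(4):1737–1767.

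Barto, L., and Kozik, M. 2012. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science* 8(1).

Berman, J.; Idziak, P.; Marković, P.; McKenzie, R.; Valeriote, M.; and Willard, R. 2010. Varieties with few subalgebras of powers. *Transactions of the American Mathematical Society* 362(3):1445–1473.

Bessiere, C.; Carbonnel, C.; and Katsirelos, G. 2020. Chain length and CSPs learnable with few queries. In *Proceedings of AAAI'20*.

Bessiere, C.; Coletta, R.; Hebrard, E.; Katsirelos, G.; Lazaar, N.; Narodytska, N.; Quimper, C.; and Walsh, T. 2013. Constraint acquisition via partial queries. In *Proceedings of IJCAI'13*, 475–481.

Brakensiek, J.; Conlon, D.; Guruswami, V.; He, X.; Nie, J.; Sankar, M.; and Yu, H.-H. H. 2026. Upper bounds for CSP non-redundancy via locally decodable codes. *arXiv:2610.38664*.

Brakensiek, J., and Guruswami, V. 2025. Redundancy is all you need. In *Proceedings of STOC'25*. *arXiv:2411.03451*.

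Brakensiek, J.; Guruswami, V.; Jansen, B. M. P.; Lagerkvist, V.; and Wahlström, M. 2025. The richness of CSP non-redundancy. *arXiv:2507.07942*.

Brakensiek, J.; Guruswami, V.; and Putterman, A. 2026. Separating non-redundancy and chain length. *arXiv:2609.17914*.

Bulatov, A. A. 2017. A dichotomy theorem for nonuniform CSPs. In *Proceedings of FOCS'17*, 319–330.

Bulatov, A. A.; Jeavons, P.; and Krokhin, A. A. 2005. Classifying the complexity of constraints using finite algebras. *SIAM Journal on Computing* 34(3):720–742.

Carbonnel, C. 2022. On redundancy in constraint satisfaction problems. In *Proceedings of CP'22*.

Chen, H.; Jansen, B. M. P.; and Pieterse, A. 2020. Best-case and worst-case sparsifiability of Boolean CSPs. *Algorithmica* 82(8):2200–2242.

Freese, R., and McKenzie, R. 1987. *Commutator Theory for Congruence Modular Varieties*. Cambridge University Press.

Hobby, D., and McKenzie, R. 1988. *The Structure of Finite Algebras*. Contemporary Mathematics 76. American Mathematical Society.

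Kearnes, K. A., and Szendrei, Á. 2012. Clones of algebras with parallelogram terms. *International Journal of Algebra and Computation* 22(1).

Lagerkvist, V., and Wahlström, M. 2020. Sparsification of SAT and CSP problems via tractable extensions. *ACM Transactions on Computation Theory* 12(2).

Lagerkvist, V., and Wahlström, M. 2022. The (coarse) fine-grained structure of NP-hard SAT and CSP problems. *ACM Transactions on Computation Theory* 14(1).

Maróti, M., and McKenzie, R. 2008. Existence theorems for weakly symmetric operations. *Algebra Universalis* 59:463–489.

Zhuk, D. 2017. Key (critical) relations preserved by a weak near-unanimity function. *Algebra Universalis* 77:191–235.

Zhuk, D. 2020. A proof of the CSP dichotomy conjecture. *Journal of the ACM* 67(5).
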